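\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Be}{Beta}

\title{Exact limits of the high-dimensional brain\\
\large Reliability and capacity of single neurons selective to groups of stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold neuron with $n$ synapses can respond to a group of $m$ unrelated stimuli while ignoring $M\gg n$ others. Tyukin, Gorban, Calvo, Makarova and Makarov bounded the probability of this event from below, for stimuli drawn uniformly from a ball. We find exact asymptotics for the best possible neuron in their model. i) For fixed $m\ge2$ and exponentially large $M$, we compute the failure probability up to a factor $1+o(1)$. Below the critical growth rate of $M$ it is exponentially smaller than their bound. ii) For all $2\le m=o(n)$, the number of stimuli that can be rejected is asymptotically log-normal around $\sqrt{2\pi/m}\,(n/e)^{3/2}(1-1/m)^{-(n+1)/2}$. iii) For fixed $m$, \emph{every} group of $m$ out of $N$ stimuli has a selective neuron until $N$ reaches $(1+(m-1)^{m-1}/m^m)^{n/2}$ times an explicit power of $n$, and the transition follows a Weibull law. This is also the threshold for $m$-neighbourliness of a random polytope in the ball. Error-correcting plasticity attains the limits in i) and iii) with about $n^2$ synaptic changes. For $m\ge3$ the Hebbian neuron fails exponentially more often.

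\medskip\noindent
\textbf{Keywords:} Concept cells; Perceptron capacity; Stochastic separation; Neighbourly polytopes
\end{abstract}

\section{Introduction}

Some neurons of the human medial temporal lobe fire for a few people or objects and for almost nothing else \cite{Quiroga}. Such a cell can add an unrelated item to its repertoire after very few trials \cite{Ison}. Tyukin et al.\ \cite{HDB} explained both observations by the large number of synapses on one cell, building on stochastic separation theorems \cite{GT,TGSR}. Their central result, Theorem 2 of \cite{HDB}, bounds from below the probability that a perceptron detects $m$ random stimuli and rejects $M$ others. It extends their single-stimulus theorem, and their learning theorem is deduced from it.

The case of one stimulus has since been studied closely. Optimal bounds for separation by Fisher's discriminant are given in \cite{GGT}, general linear separation in a spherical layer is treated in \cite{SZ}, and the emergence of concept cells is modelled in \cite{CTM}. In geometry, B\'ar\'any and F\"uredi \cite{BF} had shown that $N$ uniform points in a ball stop being in convex position between $N=n^{-\epsilon}2^{n/2}$ and $N=n^{3/4+\epsilon}2^{n/2}$. They also investigated neighbourliness, which is the corresponding property of groups. The transition for one typical point was found in \cite{BKT}. For an arbitrary distribution, the median number of samples whose convex hull first captures a point of half-space depth $\alpha$ lies between $1/(2\alpha)$ and $(3n+1)/\alpha$ \cite{HLO}; see \cite{Pafis} for consequences in convex bodies.

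For groups, sharp thresholds are known for Gaussian data when the sample size is proportional to $n$ \cite{Gardner,CS}, and on the logarithmic scale when it is subexponential \cite{DT}. Exact integral formulas exist for the expected numbers of faces of random polytopes in a ball \cite{KTZ,Kab}. For fixed $m$, the critical rate $M\approx(1-1/m)^{-n/2}$ for a typical group follows by combining \cite{HDB} with \cite{HLO}, and we do not claim it. To our knowledge, the asymptotic failure probability, the capacity beyond its exponential rate, and the threshold for all groups of a fixed size $m\ge2$ have not been determined.

Here we determine all three in the model of \cite{HDB}. The analysis there requires the relevant stimuli to be pairwise almost orthogonal. We show that a single number decides the outcome, even among exponentially rare failures: the distance from the origin to the affine hull of the group.

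\section{Three problems of grouping memories}

Let stimuli be sampled independently, and let a neuron have any weights and any threshold. We ask the following questions.

\begin{enumerate}
\item \emph{Reliability and capacity: One group in a large set.} How likely is it that no neuron detects a given group and rejects the background? How large can the background be?
\item \emph{Unrestricted association: All groups in a set.} Experience may tie together any $m$ items of a repertoire, including the least favourable ones. How large can the repertoire be if each group is to admit a selective neuron?
\item \emph{Acquisition: Reaching the limits by plasticity.} Do Hebbian weights attain these limits? If not, how many synaptic changes are enough?
\end{enumerate}

\section{Formal setting}

We write $B_n$ for the unit ball of $\R^n$, $\one$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$, and $f\sim g$ means $f/g\to1$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

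\subsection{Stimuli}

The background $\cM=\{x_1,\dots,x_M\}$ and the relevant group $\cY=\{y_1,\dots,y_m\}$, $2\le m\le n$, consist of independent uniform points of $B_n$. Let $p$ be the point of the affine hull of $\cY$ nearest to the origin, and put $\eta=\|p\|$. By a formula of Miles (Lemma \ref{lem:miles}),
\begin{equation}\label{eq:G}
G(u):=P(\eta^2\le u)=\frac{1}{B(\alpha_1,\alpha_2)}\int_0^u v^{\alpha_1-1}(1-v)^{\alpha_2-1}\,dv,
\end{equation}
where $\alpha_1=(n-m+1)/2$ and $\alpha_2=(m-1)(n+1)/2+1$. We set $G(u)=1$ for $u>1$. The size of the background will be measured through the increasing function
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\frac{\sqrt{2\pi}}{e}\,n^{3/2}\sqrt u\,(1-u)^{-(n+1)/2},\qquad 0\le u<1 .
\end{equation}
It satisfies
\begin{equation}\label{eq:slope}
(\ln\Lambda)'(u)=\frac1{2u}+\frac{n+1}{2(1-u)}\ge\frac n2 .
\end{equation}

\subsection{Threshold neuron}

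A neuron $(w,\theta)\in\R^n\times\R$ responds to $x$ if $\ip wx>\theta$ and is silent otherwise.

\begin{definition}
A neuron is \emph{selective} if it responds to all of $\cY$ and to none of $\cM$. The group is \emph{selectable} if a selective neuron exists. It is \emph{selectable with gap} $g>0$ if $\min_i\ip{w}{y_i}-\max_j\ip{w}{x_j}\ge g$ for some unit vector $w$. The probability that $\cY$ is not selectable is denoted by $q$.
\end{definition}

Thus $\cY$ is selectable if and only if $\conv\cY\cap\conv\cM=\varnothing$. A gap gives robustness of the kind considered in \cite{HDB}. If $w_0$ has gap $3D$ and $\theta_0=\max_j\ip{w_0}{x_j}$, then all neurons with $\|w-w_0\|<D$ and $\theta\in[\theta_0+D,\theta_0+2D]$ are selective.

\subsection{Plasticity rules}

Under the hypotheses of Theorem 3 of \cite{HDB}, an Oja-type rule drives the weights to the \emph{Hebbian vector} $w^*=\sum_iy_i/\|\sum_iy_i\|$. We also consider Rosenblatt's error-correcting rule. Stimuli arrive one at a time, and after a wrong response to $x$ the neuron changes to
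\begin{equation}\label{eq:rule}
w\leftarrow w+\chi x,\qquad \theta\leftarrow\theta-\chi,
\end{equation}
where $\chi=1$ on $\cY$ and $\chi=-1$ on $\cM$. We call the group \emph{$K$-learnable} if at most $K$ changes occur, for every sequence of presentations and every initial state with $\|(w,\theta)\|\le2$. If each stimulus recurs, the final neuron is then selective. In particular, a $K$-learnable group is selectable.

\section{Limits of memory formation in high dimensions}

\subsection{Reliability of selectivity to a group}

We first recall Theorem 2 of \cite{HDB}. Let $\varepsilon,\delta,D\in(0,1)$, $\|w-w^*\|<D$ and $0<\theta\le\theta^*-D$, where
\[
\theta^*=\frac{(1-\varepsilon)^3-\delta(m-1)}{\sqrt{m(1-\varepsilon)[1-\varepsilon+\delta(m-1)]}} .
\]
Then the neuron is selective with probability at least
\begin{equation}\label{eq:old}
(1-(1-\varepsilon)^n)^m\prod_{j=1}^{m-1}\bigl(1-j(1-\delta^2)^{n/2}\bigr)
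\Bigl[1-\tfrac12\Bigl(1-\tfrac{\theta^2}{(1+D)^2}\Bigr)^{n/2}\Bigr]^M ,
\end{equation}
where all factors are understood to be positive. Replacing $w^*$ by $p/\eta$ already improves this in every dimension.

\begin{proposition}\label{prop:finite}
Let $\theta,D>0$ and $\theta+D<1$, and let $w$ be a function of $\cY$ with $\|w-p/\eta\|<D$. Then $(w,\theta)$ is selective with probability at least
\[
\bigl[1-G((\theta+D)^2)\bigr]\Bigl[1-\tfrac12\Bigl(1-\tfrac{\theta^2}{(1+D)^2}\Bigr)^{n/2}\Bigr]^M .
\]
This is at least \eqref{eq:old} whenever $\theta\le\theta^*-D$.
\end{proposition}

See Appendix \ref{app:finite} for the proof. Our first main result gives the exact answer for the best neuron.

\begin{theorem}\label{thm:fail}
Fix $m\ge2$, suppose that $\liminf n^{-1}\ln M>0$, and define $u$ by $\Lambda(u)=M$. Then:
\begin{enumerate}
\item The events ``$\cY$ is not selectable'' and $\{\eta^2\le u\}$ differ by an event of probability $o(G(u))$. In particular,
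\[
q\sim G(u).
\]
\item Uniformly in $g>0$, the probability that $\cY$ is not selectable with gap $g$ is at most $(1+o(1))\,e^{ng\sqrt{2/u}}\,G(u)$.
\item If $1-M^{-2/n}\to a\in(0,1/m)$, then $u\to a$ and
\begin{equation}\label{eq:explicit}
q\sim G(u)\sim\sqrt{\frac{m-1}{\pi mn}}\;\frac{(mu)^{\alpha_1}}{1-mu}\Bigl(\frac{m(1-u)}{m-1}\Bigr)^{\alpha_2}.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem is proved in Appendix \ref{app:fail}. To describe the exponent in \eqref{eq:explicit}, put $\kappa=(1-ma)/(m-1)$. Let $\Gamma_j$ be the $j\times j$ matrix with diagonal entries $1$ and all other entries $-\kappa$. Then
\begin{equation}\label{eq:det}
\Delta_j:=\det\Gamma_j=(1+\kappa)^{j-1}(1-(j-1)\kappa),\qquad
q^{2/n}\to\Delta_m=\frac{m^m\,a(1-a)^{m-1}}{(m-1)^{m-1}} .
\end{equation}

\begin{remark}
The gain over \eqref{eq:old} is exponential for every $m\ge2$ and every $a\in(0,1/m)$. Indeed, $\theta^*\le(1-\delta(m-1))/\sqrt m$, and the last factor of \eqref{eq:old} stays away from zero only if $\theta^2\ge a-o(1)$. This forces $\delta\le\delta_0+o(1)$, where $\delta_0=(1-\sqrt{ma})/(m-1)<\kappa$. The failure bound supplied by \eqref{eq:old} is therefore at least $(1-\delta_0^2-o(1))^{n/2}$, whereas $\Delta_m\le\Delta_2=1-\kappa^2$. For $m=2$ and $M\sim(5/4)^{n/2}$, that bound is at least $(0.93-o(1))^n$, while $q=(0.8+o(1))^n$. By part 2, an exponential gain persists when a small fixed gap is required.
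\end{remark}

\subsection{Capacity for small and large groups}

Let background stimuli $x_1,x_2,\dots$ keep arriving. The \emph{capacity} $M^*$ is the largest $M$ for which $\cY$ is selectable, so that $1-q=P(M^*\ge M)$. The bound \eqref{eq:old} needs $\delta<1/(m-1)$, and hence tends to zero when $m\gg\sqrt n$. The next result holds for all sublinear group sizes.

\begin{theorem}\label{thm:cap}
Let $2\le m=o(n)$, and put
\[
M_{n,m}=\sqrt{\frac{2\pi}{m}}\Bigl(\frac ne\Bigr)^{3/2}\Bigl(\frac m{m-1}\Bigr)^{(n+1)/2},
\qquad \sigma^2=\frac{n}{2m(m-1)} .
\]
Then $M^*/\Lambda(\eta^2)\to1$ in probability, and
\[
\ln M^*=\ln M_{n,m}+\sigma\zeta_n+o_P(1),
\]
where $\zeta_n$ converges in distribution to a standard normal variable.
\end{theorem}

The proof is in Appendix \ref{app:cap}.

\begin{remark}
The character of the transition changes at $m\asymp\sqrt n$. If $m=O(\sqrt n)$, then $q=\Phi(\sigma^{-1}\ln(M/M_{n,m}))+o(1)$ uniformly in $M$. If $\sqrt n\ll m\ll n$, then $M^*/M_{n,m}\to1$ in probability.
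\end{remark}

\subsection{Selectivity to every group in a repertoire}

Now take $N$ independent uniform points of $B_n$. We call this repertoire \emph{$m$-associable} if each of its $\binom Nm$ groups of size $m$ is selectable against the other $N-m$ points. Define
\[
\gamma=1+\frac{m^m}{(m-1)^{m-1}},\qquad
A_m=\frac1{m!}\Bigl(\frac{2\pi}{e^2m}\Bigr)^{m/2}\sqrt{\frac{m}{\pi(m-1)}}\;\frac{\gamma-1}{\gamma-m},
\]
\[
N_{n,m}=\Lambda(1/\gamma)\,\bigl(A_m\,n^{(3m-1)/2}\bigr)^{-1/\gamma}
\ \asymp\ n^{\frac32-\frac{3m-1}{2\gamma}}\Bigl(1+\frac{(m-1)^{m-1}}{m^m}\Bigr)^{n/2}.
\]

\begin{theorem}\label{thm:all}
Fix $m\ge2$. If $N/N_{n,m}\to t\in(0,\infty)$, then
\[
P(\text{the repertoire is $m$-associable})\to\exp(-t^{\gamma}).
\]
\end{theorem}

Appendix \ref{app:all} contains the proof. The probability is nonincreasing in $N$, so it tends to $1$ if $N\ll N_{n,m}$ and to $0$ if $N\gg N_{n,m}$. For pairs, $\gamma=5$ and $N_{n,2}\approx0.62\,n\,(5/4)^{n/2}$. For triples, $N_{n,3}\asymp n^{61/62}(31/27)^{n/2}$.

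\begin{remark}\label{rem:faces}
Part 1 of Theorem \ref{thm:fail} and Theorem \ref{thm:all} also hold with ``selectable'' replaced by ``the vertex set of a face of the convex hull of all stimuli'' (see the end of Appendix \ref{app:all}). Thus $\exp(-t^\gamma)$ is the limiting probability that a random polytope in the ball is $m$-neighbourly. For large $m$ we have $\lim_n n^{-1}\ln N_{n,m}\sim1/(2em)$, in agreement with the constant $2e$ of Donoho and Tanner \cite{DT}.
\end{remark}

\subsection{Dynamic memory: Which rules reach the limits}

\begin{theorem}\label{thm:learn}
Fix $m\ge2$.
\begin{enumerate}
\item Let $K/n^2\to\infty$. Then part 1 of Theorem \ref{thm:fail} and Theorem \ref{thm:all} hold with ``selectable'' replaced by ``$K$-learnable''.
\item Let $m\ge3$ and $1-M^{-2/n}\to a\in(0,1/m)$. The probability that no threshold makes the Hebbian vector $w^*$ selective is at least $e^{cn}q$, for some $c=c(m,a)>0$ and all large $n$.
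\item Let $1-M^{-2/n}\to a\in(0,1/(m+1))$. Every neuron chosen as a function of $\cY$ alone fails to be selective with probability at least $e^{cn}q$, for some $c=c(m,a)>0$ and all large $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:learn}. Part 1 combines the gap estimate of Theorem \ref{thm:fail} with Novikoff's convergence argument \cite{Nov}.

\section{Discussion}

The results have a common geometric explanation. In a prescribed direction, the convex hull of $M=\Lambda(u)$ stimuli extends to squared distance very close to $u$. A group is lost when its affine hull passes closer to the origin than this. A typical group has $\eta^2\approx1/m$. The worst group in a critical repertoire has $\eta^2\approx1/\gamma$, and its members are nearly equally and negatively correlated.

Parts 2 and 3 of Theorem \ref{thm:learn} show that the improvement is more than a sharper estimate for the neuron of \cite{HDB}. The Hebbian vector gives equal weight to all relevant stimuli, so one poorly aligned member can spoil it. When $a<1/(m+1)$, even the best use of the relevant stimuli is not enough, and the neuron must adapt to the background as well. Rule \eqref{eq:rule} does so, and only about $n^2$ presentations change the synapses, although the background is exponentially large.

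There are limitations. Apart from Proposition \ref{prop:finite}, our statements are asymptotic. Theorems \ref{thm:fail}, \ref{thm:all} and \ref{thm:learn} keep $m$ fixed. The proofs use the uniform distribution in the ball and do not cover product distributions. Finally, rule \eqref{eq:rule} needs a signal marking the relevant stimuli, whereas the rule in \cite{HDB} needs only their synchronous arrival.

\section{Conclusion}

For the single-neuron model of \cite{HDB}, we have replaced a lower bound on the probability of group selectivity by asymptotic equalities. They give the failure probability, the capacity for every sublinear group size, and the largest repertoire in which all groups of a fixed size can be encoded. No choice of weights and threshold can improve on them. Whether an unsupervised local rule can reach the same limits remains open.

\appendix

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

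The appendices use the lemmas and notation of Appendix \ref{app:aux}, which is independent of the others. In particular, $F(s)$ is the fraction of $B_n$ lying beyond a hyperplane at distance $s$ from the origin.

Since $\ip{p/\eta}{y_i}=\eta$, the neuron responds to all of $\cY$ when $\eta>\theta+D$. Given $\cY$, it responds to each background stimulus independently, with probability at most $F(\theta/(1+D))$. Lemma \ref{lem:cap} gives the bound.

The proof of Theorem 2 in \cite{HDB} shows that the product of the factors before the square bracket in \eqref{eq:old} is a lower bound for the probability that $\|y_i\|\ge1-\varepsilon$ and $|\ip{y_i}{y_j}|\le\delta/(1-\varepsilon)$ for all $i\ne j$. On this event, by Gershgorin's theorem, the Gram matrix $\Gamma$ of $\cY$ has all eigenvalues at least $\ell=(1-\varepsilon)^2-(m-1)\delta/(1-\varepsilon)\in(0,1)$. Hence
\[
\eta^2=\min_{\ip\lambda\one=1}\lambda^T\Gamma\lambda\ge\ell/m>\ell^2/m\ge(\theta^*)^2\ge(\theta+D)^2 .
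\]
The comparison follows. \qed

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

By hypothesis, $u\ge u_0>0$ for large $n$. Put $d=n-m+1$. By \eqref{eq:G},
\begin{equation}\label{eq:mono}
G(v)\text{ is nondecreasing and }G(v)/v^{d/2}\text{ is nonincreasing on }(0,\infty).
\end{equation}
Let $\rho$ be either of the radii $\rho_0,\rho_1$ of Lemma \ref{lem:sandwich}. On the corresponding event $\cE$ of Lemma \ref{lem:radius}, \eqref{eq:slope} gives $n|\rho^2-u|\to0$. Thus \eqref{eq:mono} yields
\begin{equation}\label{eq:onE}
G(\rho^2)/G(u)\to1\quad\text{uniformly on }\cE .
\end{equation}

\emph{Lower bound.} By Lemma \ref{lem:miles}, the event $p\in\conv\cY$ is independent of $\eta$ and has probability tending to one. By \eqref{eq:wendel}, $P(0\in\conv\cM)\to1$. Lemma \ref{lem:sandwich} and \eqref{eq:onE} now give
\begin{equation}\label{eq:lower}
\begin{split}
P(\cY\text{ not selectable},\ \eta^2\le u)
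&\ge P(p\in\conv\cY)\,\E\bigl[G(\min\{\rho_0^2,u\});\,0\in\conv\cM\bigr]\\
&=(1-o(1))\,G(u).
\end{split}
\end{equation}

\emph{Upper bound.} From now on $\rho=\rho_1$. Lemma \ref{lem:sandwich} gives $q\le P(\eta\le\rho)=\E G(\rho^2)$. We claim that
\begin{equation}\label{eq:upper}
\E G(\rho^2)\le(1+o(1))\,G(u).
\end{equation}
Since $G(u)$ may be exponentially small, we must control the contribution of $\cE^c$. By \eqref{eq:mono}, $G(\rho^2)/G(u)\le1+(\rho^2/u)^{d/2}$. The factor $\rho^d$ cancels against the density in Lemma \ref{lem:exit}:
\[
\E\bigl[(\rho^2/u)^{d/2};\cE^c\bigr]=\E_0[H;\cE^c],\qquad H=\frac{(s^2/u)^{d/2}}{J(s)},
\]
with $H=0$ when $\rho=0$. For $s^2\ge u$, Lemma \ref{lem:cap} gives $F(\sqrt u)/F(s)\ge e^{n(s^2-u)/2}$. Together with \eqref{eq:J}, this implies
\[
H\le2\Bigl(\frac{s^2+3/n}{u}\Bigr)^{d/2}
\le2\exp\frac{n(s^2-u)_++3}{2u_0}
\le C\Bigl(1+\frac{F(\sqrt u)}{F(s)}\Bigr)^{1/u_0}.
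\]
Here $F(\sqrt u)\sim n/(eM)$ by Lemma \ref{lem:cap}. The beta law in Lemma \ref{lem:exit} gives $\E_0[F(s)^{-k};\rho>0]\le(M/(d-k))^k$ for each fixed integer $k\ge1$. So $\E_0H^2$ is bounded, and $\E_0[H;\cE^c]\to0$ by the Cauchy--Schwarz inequality. With \eqref{eq:onE}, this proves \eqref{eq:upper}. Part 1 follows from \eqref{eq:lower} and \eqref{eq:upper}.

\emph{Part 2.} Put $v=F(\sqrt{u/2})$. By Lemma \ref{lem:cap}, $Mv\ge MF(\sqrt u)e^{nu/4}\ge e^{nu_0/4}$ for large $n$. By Lemma \ref{lem:exit} and Chernoff's bound,
\[
P(\rho=0\text{ or }s^2<u/2)=P(\Bin(M,v)<d)\le e^{-Mv/8}.
\]
This is $o(G(u))$, because $G(u)\ge u_0^{d/2}$ by \eqref{eq:mono}. Outside this event, Lemma \ref{lem:sandwich} provides gap $g$ unless $\eta<\rho(1+g\sqrt{2/u})$. By \eqref{eq:mono}, the latter event has probability at most $(1+g\sqrt{2/u})^d\,\E G(\rho^2)$. Now apply \eqref{eq:upper}.

\emph{Part 3.} The convergence $u\to a$ follows from \eqref{eq:Lambda}. The logarithm of the integrand in \eqref{eq:G} is concave. Its derivative at $u$ is $\frac{n(1-mu)}{2u(1-u)}+O(1)$, and its second derivative is $O(n)$ near $u$. The integral is therefore asymptotic to $2u^{\alpha_1}(1-u)^{\alpha_2}/(n(1-mu))$. Stirling's formula gives
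\[
B(\alpha_1,\alpha_2)\sim2\sqrt{\frac{\pi m}{(m-1)n}}\;m^{-\alpha_1}\Bigl(\frac{m-1}m\Bigr)^{\alpha_2}.
\]
Dividing gives \eqref{eq:explicit}. The formula for $G(u)$ holds for any sequence $u$ with limit in $(0,1/m)$. \qed

\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}

\emph{The law of $\Lambda(\eta^2)$.} The beta variable $\eta^2$ has mean $\bar u=(n-m+1)/(mn+2)\sim1/m$ and variance asymptotic to $2(m-1)/(m^3n)$. It is asymptotically normal, since $\alpha_1,\alpha_2\to\infty$. In particular $m\eta^2\to1$ in probability. Between $\bar u$ and $\eta^2$, \eqref{eq:slope} gives $(\ln\Lambda)'=(1+o_P(1))\,mn/(2(m-1))$. Hence $\sigma^{-1}\ln(\Lambda(\eta^2)/\Lambda(\bar u))$ is asymptotically standard normal. Moreover,
\[
1-\bar u=\frac{m-1}{m}\cdot\frac{1+\frac{m+1}{(m-1)n}}{1+\frac2{mn}},
\qquad\text{so}\qquad
\ln\Lambda(\bar u)=\ln M_{n,m}-\frac1{m(m-1)}+o(1).
\]
As $1/(m(m-1))=o(\sigma)$, it remains to prove that $M^*/\Lambda(\eta^2)\to1$.

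\emph{Convex hull versus affine hull.} For large $m$ the point $p$ need not lie in $\conv\cY$. Let $h\ge\eta$ be the distance from the origin to $\conv\cY$. We show that
\begin{equation}\label{eq:hulls}
h^2-\eta^2=O_P(m/n^2).
\end{equation}
Let $\Gamma$ be the Gram matrix of $\cY$ and $b=\Gamma^{-1}\one$. The function $z\mapsto2\ip z\one-z^T\Gamma z$ has maximum $\eta^{-2}$ on $\R^m$, attained at $b$, and maximum $h^{-2}$ on the nonnegative orthant. Both facts follow by optimizing along lines or rays through the origin. Evaluating at the positive part of $b$ gives
\[
0\le\eta^{-2}-h^{-2}\le\|\Gamma\|\,\|b_-\|^2,
\]
where $b_-$ is the negative part.

The vector $v=\sum_jb_jy_j$ satisfies $\ip v{y_j}=1$ for all $j$, and $\|v\|=1/\eta$. Let $v_i$ be its projection onto the span of $\{y_j:j\ne i\}$. This is the unique vector of that span with $\ip{v_i}{y_j}=1$ for $j\ne i$, so it is independent of $y_i$. If $r_i$ is the distance from $y_i$ to the span, then $\ip v{y_i}=1$ reads
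\[
b_i=(1-\ip{v_i}{y_i})/r_i^2 .
\]

With probability tending to one, $\eta^{-2}\le2m$ and the spectrum of $\Gamma$ lies in $[1/2,2]$. For the latter, represent the directions of the $y_i$ by the columns of an $n\times m$ standard Gaussian matrix. All its singular values, and hence all its column norms, are $(1+o_P(1))\sqrt n$ when $m=o(n)$ \cite{DS}. Also $\min_i\|y_i\|\to1$ in probability. On this event $r_i^2\ge1/2$ and $\|v_i\|^2\le2m$. Using $(z-1)_+^2\le z^4$, we get
\[
\|b_-\|^2\le4\sum_i\ip{v_i}{y_i}^4\,1_{\{\|v_i\|^2\le2m\}} .
\]
A coordinate of $y_i$ has fourth moment at most $3/n^2$, so the right side has mean at most $48m^3/n^2$. Thus $\eta^{-2}-h^{-2}=O_P(m^3/n^2)=o_P(m)$. This gives $mh^2\to1$ in probability, and then \eqref{eq:hulls}. By \eqref{eq:slope}, $\Lambda(h^2)/\Lambda(\eta^2)\to1$ in probability.

\emph{The capacity.} Fix $\epsilon\in(0,1)$ and condition on $\cY$. We have $\Lambda(\eta^2)/n\to\infty$ in probability. Lemma \ref{lem:radius} holds for every sequence with $M/n\to\infty$, so it applies to the following choices of $M$. For $M=\lfloor(1-\epsilon)\Lambda(\eta^2)\rfloor$ it gives $\rho_1<\eta$ with probability tending to one. For $M=\lceil(1+\epsilon)\Lambda(h^2)\rceil$ it gives $\rho_0>h$, and \eqref{eq:wendel} gives $0\in\conv\cM$, with probability tending to one. By Lemma \ref{lem:sandwich}, $M^*$ then lies between these two values. \qed

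\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Put $a=1/\gamma$, which is less than $1/m$, and define $u$ by $\Lambda(u)=N-m$. By \eqref{eq:slope}, $u-a=O(n^{-1}\ln n)$.

\emph{The mean number of lost groups.} Multiplying \eqref{eq:explicit} by $\binom Nm\sim\Lambda(u)^m/m!$ gives
\[
\binom NmG(u)\sim A_m\,n^{(3m-1)/2}\Bigl(\frac{(\gamma-1)u}{1-u}\Bigr)^{(n+1)/2}.
\]
The base of the last power equals $1$ at $u=a$. By Taylor's formula,
\[
\frac{n+1}2\ln\frac{(\gamma-1)u}{1-u}=\frac{n(u-a)}{2a(1-a)}+o(1)=\gamma\ln\frac{\Lambda(u)}{\Lambda(a)}+o(1).
\]
Therefore $\binom NmG(u)\sim(N/N_{n,m})^\gamma\to t^\gamma$.

\emph{Reduction to local events.} Fix a small $\delta>0$. For a set $I$ of $m$ indices, let $U_I$ be the event that the corresponding group has $\eta^2\le u$ and that its Gram matrix is entrywise within $\delta$ of $\Gamma_m$.

Condition on $\eta^2\le u$. Then $\eta^2\to a$ in probability, by \eqref{eq:explicit} and because $v(1-v)^{m-1}$ is strictly increasing on $(0,1/m)$. By Lemma \ref{lem:miles}, the shape $(z_i)$ is unaffected by the conditioning and approaches a regular simplex. The Gram entries $\eta^2+(1-\eta^2)\ip{z_i}{z_j}$ thus tend to $1$ on the diagonal and to $a-(1-a)/(m-1)=-\kappa$ off it. Hence $P(U_I)\sim G(u)$.

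By Theorem \ref{thm:fail}, $U_I$ differs from the event that group $I$ is not selectable by an event of probability $o(G(u))$. Summed over all $I$, these errors are $o(1)$. It suffices to show that $P(\text{no }U_I\text{ occurs})\to\exp(-t^\gamma)$.

\emph{Poisson approximation.} The event $U_I$ is independent of the family of all $U_{I'}$ with $I'\cap I=\varnothing$. The Chen--Stein bound \cite[Theorem 1]{AGG} then states that
\[
\Bigl|P(\text{no }U_I\text{ occurs})-e^{-\sum_IP(U_I)}\Bigr|
\le\sum_{I\cap I'\ne\varnothing}P(U_I)P(U_{I'})
+\sum_{\substack{I\cap I'\ne\varnothing\\ I\ne I'}}P(U_I\cap U_{I'}).
\]
The first sum is $O(1/N)$.

For the second, let $|I\cap I'|=j$ with $1\le j<m$. Condition on the points of $I$ and reveal the other points of $I'$ one by one. Suppose that $l$ points of $I'$ are known, and let $z$ be the projection of the next one onto their span. If the Gram matrix of $I'$ were exactly $\Gamma_m$, we would have $1-\|z\|^2=\Delta_{l+1}/\Delta_l$. Given $\epsilon>0$, continuity lets us choose $\delta$ so small that $U_{I'}$ forces
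\[
1-\|z\|^2\le(1+\epsilon)\Delta_{l+1}/\Delta_l .
\]
The conditional density of $z$ on the $l$-dimensional unit ball is at most $Cn^{l/2}(1-\|z\|^2)^{(n-l)/2}$. Multiplying over $l=j,\dots,m-1$ gives
\[
P(U_I\cap U_{I'})\le P(U_I)\,n^{O(1)}\bigl((1+\epsilon)^m\Delta_m/\Delta_j\bigr)^{n/2}.
\]
For each $I$ there are $O(N^{m-j})$ such sets $I'$, and $N=n^{O(1)}(1-a)^{-n/2}$. For $a=1/\gamma$, \eqref{eq:det} gives $\Delta_m=(1-a)^m$. So the pairs with overlap $j$ contribute at most
\[
n^{O(1)}\bigl((1+\epsilon)^m(1-a)^j/\Delta_j\bigr)^{n/2}.
\]
The formula in \eqref{eq:det} makes $\ln\Delta_j$ a strictly concave function of real $j\in[0,m]$, vanishing at $j=0$. Hence $\Delta_j>\Delta_m^{j/m}=(1-a)^j$ for $0<j<m$. For small $\epsilon$, every contribution tends to zero. \qed

\medskip
To justify Remark \ref{rem:faces}, note that the vertex set of a face is selectable, and that $\cY$ is such a set whenever $\rho_1<\eta$ (Lemma \ref{lem:sandwich}). By \eqref{eq:lower} and \eqref{eq:upper}, the two properties differ with probability $o(G(u))$. In the setting of Theorem \ref{thm:all}, this sums to $o(1)$ over all groups.

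\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

\emph{Part 1.} Suppose that a unit vector $w_0$ has gap $g\le1$, and let $\theta_1\in[-1,1]$ be the midpoint of the gap. Write $W=(w,\theta)$, $\tilde x=(x,-1)$ and $W_*=(4/g)(w_0,\theta_1)$. Every stimulus satisfies $\chi\ip{W_*}{\tilde x}\ge2$ and $\|\tilde x\|^2\le2$. At a wrong response, $\chi\ip W{\tilde x}\le0$. Hence
\[
\|W+\chi\tilde x-W_*\|^2\le\|W-W_*\|^2-2 .
\]
There are thus at most $\frac12(2+4\sqrt2/g)^2\le30/g^2$ changes. Take $g=\sqrt{30/K}=o(1/n)$. By parts 1 and 2 of Theorem \ref{thm:fail}, a group is selectable but not $K$-learnable with probability $o(G(u))$. In the setting of Theorem \ref{thm:all}, this sums to $o(1)$ over all groups.

\emph{Part 2.} If $\cY$ has Gram matrix $\Gamma$, then $\min_i\ip{w^*}{y_i}$ equals
\[
\vartheta(\Gamma)=\min_i(\Gamma\one)_i\big/\sqrt{\one^T\Gamma\one}.
\]
Note that $\vartheta(\Gamma_m)=\sqrt a$. Let $T$ have entries $T_{12}=T_{21}=-1$ and $T_{23}=T_{32}=1$, and zeros elsewhere. For small $t>0$ put
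\[
\Gamma(t)=\Gamma_m+tT+t^{3/2}(\one\one^T-\mathrm{Id}).
\]
The first row sum decreases by $t-(m-1)t^{3/2}$ and the total sum increases, so $\vartheta(\Gamma(t))<\sqrt a$. All off-diagonal entries of $\Gamma_m^{-1}$ equal $c_0=\kappa/((1+\kappa)ma)>0$. Thus $\operatorname{tr}(\Gamma_m^{-1}T)=0$, and
\[
\ln\det\Gamma(t)=\ln\Delta_m+m(m-1)c_0t^{3/2}+O(t^2)>\ln\Delta_m .
\]
Let $\Omega$ be the set of positive definite matrices with diagonal entries at most $1$. For some $\epsilon\in(0,a)$, the inequalities $\vartheta\le\sqrt{a-\epsilon}$ and $\det\ge\Delta_m+\epsilon$ therefore hold on a subset of $\Omega$ of positive measure.

By the Wishart change of variables, $\Gamma$ has density proportional to $(\det\Gamma)^{(n-m-1)/2}$ on $\Omega$. The normalizing integral is bounded, since $\Omega$ is bounded and $\det\le1$ on it. Hence $P(\vartheta(\Gamma)\le\sqrt{a-\epsilon})\ge c_1(\Delta_m+\epsilon)^{n/2}$ with $c_1>0$. Also $MF(\sqrt{a-\epsilon})\to\infty$. So, given $\cY$, some background point has $\ip{w^*}{x_j}>\sqrt{a-\epsilon}$ with probability tending to one. When both events occur, no threshold works. Comparison with \eqref{eq:det} proves the claim.

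\emph{Part 3.} Fix $v\in(a,1/(m+1))$. With probability $(1-o(1))G(v)$ we have $p\in\conv\cY$ and $\eta^2\le v$. Any half-space containing $\cY$ then contains $p$, and so has mass at least $F(\sqrt v)$. As $MF(\sqrt v)\to0$, a neuron determined by $\cY$ fails with probability at least $(1-o(1))G(v)MF(\sqrt v)$. By \eqref{eq:explicit} and Lemma \ref{lem:cap},
\[
\Bigl(\frac{G(v)MF(\sqrt v)}{q}\Bigr)^{2/n}\to\frac{v(1-v)^m}{a(1-a)^m}.
\]
The limit exceeds $1$, because $v(1-v)^m$ is strictly increasing on $(0,1/(m+1))$. \qed

\section{Auxiliary lemmas}\label{app:aux}

Let $F(s)=c_n\int_s^1(1-r^2)^{(n-1)/2}dr$ be the tail of one coordinate of a uniform point of $B_n$. Here $c_n\sim\sqrt{n/(2\pi)}$.

\begin{lemma}\label{lem:cap}
The ratio $F(s)/(1-s^2)^{(n+1)/2}$ decreases on $[0,1)$ from the value $1/2$. In particular, $F(s)/F(s')\ge e^{n(s'^2-s^2)/2}$ for $0\le s\le s'<1$. If $ns^2\to\infty$, then $F(s)\sim n/(e\Lambda(s^2))$.
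\end{lemma}

\begin{proof}
The substitution $r^2=s^2+(1-s^2)z$ gives
\[
F(s)=\frac{c_n}{n+1}(1-s^2)^{(n+1)/2}\,\E\bigl(s^2+(1-s^2)Z\bigr)^{-1/2},
\]
where $Z$ has law $\Be(1,(n+1)/2)$ and mean $2/(n+3)$. The expectation decreases in $s$ and lies between $s^{-1}(1-1/(ns^2))$ and $s^{-1}$.
\end{proof}

Write $\cV(z)$ for the volume of the simplex with vertices $z=(z_1,\dots,z_j)$ in $\R^{j-1}$.

\begin{lemma}[Miles \cite{Miles}, Ruben and Miles \cite{RM}]\label{lem:miles}
Let $\xi_1,\dots,\xi_j$, $2\le j\le k$, be independent points of $B_k$ with density proportional to $(1-\|\xi\|^2)^\beta$, $\beta\ge0$. Let $p$ be the point of their affine hull nearest to the origin, and $\eta=\|p\|$. Write $\xi_i=p+\sqrt{1-\eta^2}\,z_i$, and express the $z_i$ in a uniformly random orthonormal basis of the direction space of the hull. Then $\eta^2$ has law
\[
\Be\Bigl(\frac{k-j+1}2,\ \frac{(j-1)(k+1)}2+j\beta+1\Bigr).
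\]
The \emph{shape} $z\in B_{j-1}^{\,j}$ is independent of $\eta$ and has density proportional to $\cV(z)^{k-j+1}\prod_i(1-\|z_i\|^2)^\beta$.

If $\beta=0$, $j$ is fixed and $k\to\infty$, then $\|z_i\|\to1$ and $\ip{z_i}{z_l}\to-1/(j-1)$ for $i\ne l$ in probability, and $P(0\in\conv z)\to1$.
\end{lemma}

\begin{proof}
The affine Blaschke--Petkantschin formula has Jacobian proportional to the simplex volume raised to the power $k-j+1$. The invariant measure on flats contributes $\eta^{k-j}d\eta$. Rescale by $\sqrt{1-\eta^2}$ and use $1-\|\xi_i\|^2=(1-\eta^2)(1-\|z_i\|^2)$. The joint density then factorizes as stated. In the last case, the density of $z$ concentrates near the maximizers of $\cV$. These are the regular simplices inscribed in the unit sphere, which contain the origin in their interior.
\end{proof}

Next we study the background. Let $2\le d\le n$ and $M>d$. Project $\cM$ onto a fixed $d$-dimensional subspace and let $\Pi$ be the convex hull of the projections. The projected points have density proportional to $(1-\|x\|^2)^\beta$ with $\beta=(n-d)/2$, and their coordinates still have tail $F$.

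Fix a unit vector $\omega$ in the subspace. Let $\rho$ be the largest $r>0$ with $r\omega\in\Pi$, or $\rho=0$ if there is none. On $\{\rho>0\}$, the point $\rho\omega$ almost surely lies in a unique facet, the \emph{exit facet}. Let $s>0$ be the distance from the origin to its hyperplane, and define $\tau$ by
\begin{equation}\label{eq:tau}
\rho^2=s^2+(1-s^2)\tau,\qquad\text{that is,}\qquad1-\rho^2=(1-s^2)(1-\tau).
\end{equation}

Let $Q$ be the law of $\|\sum_{i=1}^d\lambda_iz_i\|^2$, where $\lambda$ is uniform on the probability simplex and, independently, $z\in B_{d-1}^{\,d}$ has density proportional to $\cV(z)^2\prod_i(1-\|z_i\|^2)^\beta$. Put $J(s)=\int(s/\rho)^d\,Q(d\tau)$, with $\rho$ given by \eqref{eq:tau}. We write $P_0$ and $\E_0$ for the modified law in which $s$ and the event $\{\rho>0\}$ keep their distribution, while $\tau$ is drawn independently from $Q$.

We use Wendel's theorem \cite{Wendel}: for $M$ independent points with a common even density on $\R^k$,
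\begin{equation}\label{eq:wendel}
P(\text{their convex hull contains }0)=P(\Bin(M-1,\tfrac12)\ge k).
\end{equation}
The first half of the next proof follows an idea of Wagner and Welzl \cite{WW}. Facet heights and radii of high-dimensional random polytopes were studied in \cite{BO,CD}. A random-simplex statistic closely related to $\tau$, also concentrated at $2/d$, is analysed in \cite{GHK}.

\begin{lemma}\label{lem:exit}
The measure $P(\rho>0,\,F(s)\in dv)$ is the restriction of the $\Be(d,M-d+1)$ law to $(0,1/2)$. Given $s$, the variable $\tau$ has law $J(s)^{-1}(s/\rho)^d\,Q(d\tau)$.
\end{lemma}

\begin{proof}
Consider the hyperplane through the first $d$ projected points. Let $V$ be the mass of the side that contains $r\omega$ for large $r$. Let $\nu$ be the law of $V$, restricted to the event that the line $\R\omega$ meets the simplex of these points. If the line meets $\Pi$, it leaves $\Pi$ in direction $\omega$ through exactly one facet. Applying \eqref{eq:wendel} in $\omega^\perp$, we get
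\[
\binom Md\int_0^1(1-v)^{M-d}\,\nu(dv)=P(\Bin(M-1,\tfrac12)\ge d-1)
\]
for all $M>d$. The identity also holds for $M=d$, directly by \eqref{eq:wendel}. These moments determine $\nu$. For the measure with density $d\min\{v,1-v\}^{d-1}$, the left side equals
\[
P(\Bin(M,\tfrac12)\ge d)+2^{-M}\binom{M-1}{d-1},
\]
which is the right side. So this measure is $\nu$. The exit point is a positive multiple of $\omega$ exactly when $V<1/2$ for its facet, and then $V=F(s)$. Thus $F(s)$ has density $d\binom Mdv^{d-1}(1-v)^{M-d}$ on $(0,1/2)$.

For the second claim, rotation invariance allows us to take $\omega$ uniformly random. Apply Lemma \ref{lem:miles} with $j=k=d$ to any $d$ of the points. Their shape $z$ is independent of the distance $s$ of their hyperplane and has density proportional to $\cV(z)\prod_i(1-\|z_i\|^2)^\beta$. The remaining points all lie on the side of the origin with probability $(1-F(s))^{M-d}$, which depends only on $s$.

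The point of the simplex with barycentric coordinates $\lambda$ has norm $\rho$ given by \eqref{eq:tau}, with $\tau=\|\sum_i\lambda_iz_i\|^2$. The ray hits an area element $dA$ at this point with probability proportional to $s\rho^{-d}dA$. In turn, $dA$ is proportional to $(1-s^2)^{(d-1)/2}\cV(z)\,d\lambda$. Given $s$, the pair $(z,\lambda)$ for the exit facet therefore has density proportional to $\rho^{-d}\cV(z)^2\prod_i(1-\|z_i\|^2)^\beta$.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $n-d=o(n)$ and $M/n\to\infty$. For large $n$ and all $s\in(0,1)$,
\begin{equation}\label{eq:J}
J(s)\ge\tfrac12\bigl(1+3/(ns^2)\bigr)^{-d/2}.
\end{equation}
There is a sequence $\epsilon_n\to0$ such that the event
\[
\cE=\{\rho>0,\ |MF(s)/d-1|\le\epsilon_n,\ |n\tau-2|\le\epsilon_n\}
\]
has probability tending to one under both $P$ and $P_0$. Uniformly on $\cE$, we have $\Lambda(\rho^2)/M\to1$.
\end{lemma}

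\begin{proof}
We first show that for each fixed $\epsilon\in(0,1)$ there is $c>0$ such that
\begin{equation}\label{eq:Q}
Q(n\tau>2+\epsilon)\to0,\qquad Q(n\tau<2-\epsilon)\le e^{-cn}\quad\text{for large }n.
\end{equation}
The shape in the definition of $Q$ is that of Lemma \ref{lem:miles} with $j=d$ and $k=d+1$. So take independent points $\xi_1,\dots,\xi_d$ in $B_{d+1}$ with exponent $\beta$. Let $\eta'$ be the distance from the origin to their affine hull, and put $S=\sum_i\lambda_i\xi_i$. Then $\|S\|^2=\eta'^2+(1-\eta'^2)\tau$, so
\[
\|S\|^2-\eta'^2\le\tau\le\|S\|^2 .
\]
Three facts now give \eqref{eq:Q}.

First, $\eta'^2$ has law $\Be(1,b)$ with $b\ge d^2/2$. Hence $P(n\eta'^2>\epsilon)\le e^{-\epsilon d^2/(2n)}$.

Second, given $\lambda$, the vector $S$ is rotation invariant and log-concave, with $\E\|S\|^2=\|\lambda\|^2(d+1)/(n+3)$. Every rotation-invariant log-concave vector $S$ in $\R^k$ satisfies
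\[
P\Bigl(\bigl|\,\|S\|/\sqrt{\E\|S\|^2}-1\bigr|\ge\epsilon\Bigr)\le C_1e^{-c_2\epsilon^2k},\qquad0\le\epsilon\le1,
\]
with absolute constants $C_1,c_2>0$ \cite[Sect.~4]{Klartag}.

Third, write $\lambda_i=E_i/\sum_lE_l$ with independent standard exponential variables $E_i$. The law of large numbers gives $d\|\lambda\|^2\to2$. Chernoff's bound, applied to the lower tail of $\sum E_i^2$ and to the upper tail of $\sum E_i$, shows that $P(d\|\lambda\|^2<2-\epsilon)$ is exponentially small.

By \eqref{eq:Q}, $Q(n\tau\le3)\ge1/2$ for large $n$, which gives \eqref{eq:J}.

By Lemma \ref{lem:exit} and Chebyshev's inequality, $P(\rho>0)\to1$ and $MF(s)/d\to1$ in probability. On the event $F(s)\le2d/M$ we have $ns^2\to\infty$ uniformly, because $F(r/\sqrt n)\to1-\Phi(r)>0$ for each fixed $r$. On this event, $J(s)\ge\frac12e^{-3/(2s^2)}=e^{-o(n)}$. The weight $(s/\rho)^d$ is at most $1$, so
\[
P(n\tau<2-\epsilon\mid s)\le e^{-cn}/J(s)\to0 .
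\]
The weight is also decreasing in $\tau$, so $P(n\tau>2+\epsilon\mid s)\le Q(n\tau>2+\epsilon)\to0$. Letting $\epsilon_n\to0$ slowly enough proves the statement about the probability of $\cE$.

On $\cE$, Lemma \ref{lem:cap} gives $\Lambda(s^2)\sim M/e$. Also $1\le\rho^2/s^2\le1+\tau/s^2\to1$. By \eqref{eq:tau},
\[
\Lambda(\rho^2)/\Lambda(s^2)=(\rho/s)(1-\tau)^{-(n+1)/2}\to e. \qedhere
\]
\end{proof}

Finally we connect these radii with selectivity. Let $L$ be the orthogonal complement of the span of the differences $y_i-y_1$. It has dimension $n-m+1$ almost surely. Let $\rho_1$ and $s$ be the quantities defined above for the projection of $\cM$ onto $L$, in the direction $p/\eta$. Let $p'$ be the point of $\conv\cY$ nearest to the origin, put $h=\|p'\|$, and let $\rho_0$ be the radius of $\conv\cM$ itself in the direction $p'/h$.

\begin{lemma}\label{lem:sandwich}
The pair $(\rho_1,s)$ is independent of $\cY$ and has the law described above with $d=n-m+1$. The pair $(\rho_0,1_{\{0\in\conv\cM\}})$ is independent of $\cY$, and $\rho_0$ has the law with $d=n$. Moreover:
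\begin{enumerate}
\item If $\rho_1<\eta$, then $\cY$ is selectable and is the vertex set of a face of $\conv(\cY\cup\cM)$. If also $\rho_1>0$, it is selectable with gap $s(\eta/\rho_1-1)$.
\item If $0\in\conv\cM$ and $\rho_0\ge h$, then $\cY$ is not selectable.
\end{enumerate}
\end{lemma}

\begin{proof}
The distributional claims hold because $\cM$ is rotation invariant and independent of $\cY$.

Every point of $\cY$ projects to $p$ in $L$. If $\rho_1<\eta$, then $p\notin\Pi$. A vector of $L$ strictly separating $p$ from $\Pi$ gives a functional that is constant on $\cY$ and strictly smaller on $\cM$. If $\rho_1>0$, take the outer unit normal $w$ of the exit facet. Then $\ip w{x_j}\le s$ and $\ip w{y_i}=\ip wp=\eta s/\rho_1$, which gives the stated gap.

In case 2, $p'$ lies on the segment joining $0$ and $\rho_0p'/h$. It therefore belongs to both $\conv\cM$ and $\conv\cY$.
\end{proof}

\end{document}
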